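\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rec}{\epsilon_{\mathrm{rec}}}

\title{The Exact Boosting Exponent of Recall Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large a tree must be to turn routers with information gain $\gamma$ into short candidate lists that contain the true label. With $K$ classes and miss probability $K^{-a}$, the worst-case number of splits is $K^{\tau+o(1)}$, where $\tau$ is given by Gallager's function for the binary symmetric channel of capacity $\gamma$. The exponent is at most $(1+\sqrt a)^2/\gamma$ and is asymptotic to this value for small $\gamma$. This strengthens the boosting theorem of Daum\'e, Karampatziakis, Langford and Mineiro from a logarithmic decrease in error to the optimal polynomial decrease in miss probability.
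\end{abstract}

\section{Introduction}

How many weak binary decisions must a tree store in order to narrow $K$ classes down to a few? The Recall Tree of Daum\'e, Karampatziakis, Langford and Mineiro~\cite{DKLM} sends an example to a leaf holding $O(\log K)$ candidate labels and scores only those. Its authors support the design with a boosting theorem. If each router lowers the label entropy by $\gamma$ and the heaviest leaf is always split first, their bound on the error after $t$ splits is
\begin{equation}\label{eq:old}
\epsilon\le H_1-\gamma(1+\ln t),
\end{equation}
where $H_1$ is the entropy of the labels in bits.\footnote{The harmonic sum in their proof gives $\ln(t+1)$ in place of $1+\ln t$. We compare with the stronger, stated form.}

There are several things one would like from such a theorem that \eqref{eq:old} does not provide.
\begin{itemize}[noitemsep]
\item A nontrivial conclusion for large $K$. We show that the right side of \eqref{eq:old} exceeds $1$ whenever its hypothesis holds and $H_1\ge7$.
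\item A hypothesis that survives success. A nearly pure node does not have $\gamma$ bits left to lose.
\item A guarantee for the candidate lists, since these are what the tree is used for.
\item A matching lower bound.
\end{itemize}

We obtain all four. Throughout, $\log$ is in base two, $h$ is the binary entropy function, and $\gamma\in(0,1)$. Define $q\in(0,1/2)$ by $h(q)=1-\gamma$. For $\rho>0$ and $a\ge0$ put
\begin{equation}\label{eq:E}
E_\gamma(\rho)=\rho-(1+\rho)\log\Big(q^{\frac1{1+\rho}}+(1-q)^{\frac1{1+\rho}}\Big),
\qquad
\tau_\gamma(a)=\inf_{\rho>0}\frac{\rho+a}{E_\gamma(\rho)}.
\end{equation}
The first quantity is Gallager's function~\cite{Gallager} for the binary symmetric channel of capacity $\gamma$. The \emph{recall error} $\rec$ of a tree is the probability that the true label is absent from the list at the leaf reached.

Our results are as follows.
\begin{itemize}[noitemsep]
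\item For the algorithm and hypothesis of \eqref{eq:old}, we replace $\ln t$ by $\log t$ and halve the bound (section~\ref{sec:heavy}).
\item Our main theorem shows that reweighting the classes gives recall error $O(K^\rho\, t^{-E_\gamma(\rho)})$ for any chosen $\rho>0$, with logarithmic depth and list size (section~\ref{sec:main}). For skewed labels, $\log K$ improves to a R\'enyi entropy. In particular,
\[
O_\gamma\Big(2^{(\sqrt{\log K}+\sqrt{\log(2/\epsilon)})^2/\gamma}\Big)
\]
splits give recall error $\epsilon$. With predictors at the leaves, the same size exponents hold for multiclass error (section~\ref{sec:class}).
\item The resulting exponent $\tau_\gamma(a)$ is optimal for every $\gamma$ and $a$. The lower bound covers all trees whose depth and list size are $K^{o(1)}$, however they are built (section~\ref{sec:lower}).
\end{itemize}
The main technical step is a sharp inequality, Lemma~\ref{lem:key}. It says that among all routers with gain $\gamma$, including unbalanced and asymmetric ones, the binary symmetric channel is the worst for tree size.

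\subsection{Prior Work}

The closest result is \eqref{eq:old}, and we take the architecture and the additive notion of gain from~\cite{DKLM}. The view of tree growth as boosting is due to Kearns and Mansour~\cite{KM}. Takimoto and Maruoka~\cite{TM} extended it to many classes under a multiplicative gain condition.

A second line of work starts from the LOMtree~\cite{CL}. It assumes $\sum_i\pi_i|w_i-m|\ge\gamma_0$, where $\pi_i$ is the mass of class $i$, $w_i$ is the fraction of that class routed right, and $m=\sum_i\pi_iw_i$. The entropy bound of~\cite{CL} was tightened in~\cite{CCB}. Jernite, Choromanska and Sontag~\cite{JCS} bound the error of multiway trees, and Majzoubi and Choromanska~\cite{MC} treat multiple labels. For binary splits and one label, these error bounds require $(1/\epsilon)^{O(\ln K/\gamma_0^2)}$ nodes, together with conditions on balance. By Pinsker's inequality, the assumption above implies gain at least $2\gamma_0^2/\ln2$. When it holds on reweighted data, our results therefore replace the product $\ln K\cdot\ln(1/\epsilon)$ in the exponent by a sum, using lists and leaf predictors. For fixed $\epsilon$ they give an ordinary tree whose exponent of $K$ does not depend on $\epsilon$. Boosters that vote~\cite{MS,BDMM} or merge nodes~\cite{MM} produce other kinds of predictors, to which our lower bound does not apply.

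Several of our tools come from information theory. The potential is the one behind Gallager's coding bound~\cite{Gallager} and Ar\i kan's guessing inequality~\cite{Arikan}. Bellala, Bhavnani and Scott~\cite{BBS} used R\'enyi entropy to grow query trees with exponential costs. The counting step in our lower bound is the sphere-packing argument~\cite{Gallager}. Guill\'en i F\`abregas, Land and Martinez~\cite{GLM} showed that the binary symmetric channel is extremal for Gallager's function among \emph{symmetric binary-input} channels of given capacity; see also Alsan~\cite{Alsan}. A router has binary \emph{output}, an arbitrary input distribution and no symmetry. We also charge for nodes instead of channel uses. Lemma~\ref{lem:key} handles these differences.

\section{The Tilted Recall Tree Algorithm}\label{sec:alg}

Let $D$ be a distribution on $X\times[K]$ with label marginal $\pi$, where $K\ge2$. A router is a map $g:X\to\{0,1\}$. Its \emph{gain} on a distribution $Q$ is the mutual information $I_Q(g(x);y)$, which is the decrease in average label entropy caused by the split. As in the analysis of~\cite{DKLM}, we work with exact probabilities; $D$ may be the empirical distribution of a training set. A \emph{reweighting} of $D$ is a distribution with a density with respect to $D$.

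\begin{defn}[$(\gamma,\kappa)$-weak learning]\label{def:wl}
Let $\kappa\in(0,1)$. Given any reweighting of $D$ in which every class has probability at most $\kappa$, the weak learner returns a router with gain at least $\gamma$.
\end{defn}

The definition in~\cite{DKLM} asks for gain $\gamma$ on all distributions, so ours is weaker. Their proof, however, uses only the unweighted node distributions, whereas our main theorem also uses class-reweighted ones.

The algorithm takes $\rho>0$, a split budget $t\ge1$ and an integer list size $F\ge1$. We abbreviate
\[
\alpha=\frac1{1+\rho},\qquad E=E_\gamma(\rho),\qquad \theta=\frac1{1+E},\qquad
C=\frac{2}{\gamma^2}\log\frac1{q(1-q)}\ge4 .
\]
The constant $C$ depends only on $\gamma$. Each node $n$ has a list $S_n$, initially empty at the root. Its unlisted masses and its \emph{potential} are
\[
\mu_n(i)=\Pr_D[x\text{ reaches }n,\ y=i]\cdot\mathbf 1[i\notin S_n],
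\qquad
\Phi_n=\Big(\sum_i\mu_n(i)^\alpha\Big)^{1/\alpha}.
\]
The initial potential is $\Phi_0=2^{\rho H_\alpha}\le K^\rho$, where $H_\alpha=\frac1{1-\alpha}\log\sum_i\pi_i^\alpha$ is the R\'enyi entropy of the labels. The \emph{tilted distribution} $Q_n$ draws label $i$ with probability $(\mu_n(i)/\Phi_n)^\alpha$, and then draws $x$ from $D$ conditioned on reaching $n$ with label $i$.

Call a leaf \emph{open} if $|S_n|<F$ and $(\Phi_n/\Phi_0)^\theta>C/t$. While an open leaf $n$ exists, the algorithm performs one of two steps on it. The order of the leaves does not matter.

\textbf{Adding a candidate.} If $Q_n(i)>\kappa$ for some class $i$, add $i$ to $S_n$.

\textbf{Learning a router.} Otherwise, call the weak learner on $Q_n$ and split $n$ with the router it returns. Both children inherit $S_n$.

\section{Theoretical Guarantees}

We first sharpen \eqref{eq:old} without changing its algorithm, and then analyze the tilted tree.

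\subsection{Splitting the Heaviest Leaf}\label{sec:heavy}

\begin{prop}\label{prop:heavy}
Grow a tree by splitting the heaviest leaf $t$ times, each time with gain at least $\gamma$ on that leaf's own distribution. Write $t+1=2^d+r$ with $0\le r<2^d$. Then the error of predicting the most frequent label at each leaf satisfies
\[
2\epsilon\le H(y\mid\mathrm{leaf})\le H_1-\gamma\,(d+r2^{-d})\le H_1-\gamma\big(\log(t+1)-0.087\big).
\]
\end{prop}

\begin{proof}
Splitting a node of mass $f$ lowers $H(y\mid\mathrm{leaf})$ by at least $\gamma f$. We bound the total mass of the split nodes by the argument used for Tunstall codes~\cite{Tunstall}. Extend the final tree to an infinite binary tree by formally halving masses below its leaves. The split nodes are $t$ heaviest nodes of this tree, because at every step each never-split node lies at or below a current leaf. Their total mass is thus at least that of levels $0,\dots,d-1$ together with the $r$ heaviest nodes of level $d$. This is at least $d+r2^{-d}$. The last inequality follows from $\log(1+u)-u\le0.087$ on $[0,1]$.

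The first inequality is due to Hellman and Raviv~\cite{HR}. If the top label at a leaf has probability $p$, the entropy there is at least $h(p)\ge2(1-p)$ when $p\ge1/2$, and at least $\log(1/p)\ge2(1-p)$ when $p\le 1/2$.
\end{proof}

For $t\ge8$ we have $\log(t+1)-0.087\ge1+\ln t$, so the proposition implies \eqref{eq:old}. The change of base matters. Since entropy is nonnegative, the hypothesis can hold only while $\gamma(\log(t+1)-0.087)\le H_1$. In that range the right side of \eqref{eq:old} is at least $(1-\ln2)H_1-1.07$, which exceeds $1$ for $H_1\ge7$.

\subsection{Boosting Recall}\label{sec:main}

What can a single split guarantee? Let $w$ be the fraction of class $i$ routed to child $1$, viewed as a random variable with $i$ drawn from $Q_n$. The gain on $Q_n$ is $h(\Ex w)-\Ex h(w)$. The tilt is chosen so that the children have potentials
\begin{equation}\label{eq:children}
\Phi_n\,(\Ex w^\alpha)^{1/\alpha}\quad\text{and}\quad\Phi_n\,(\Ex(1-w)^\alpha)^{1/\alpha}.
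\end{equation}

\begin{lem}\label{lem:key}
If $w\in[0,1]$ is a random variable with $h(\Ex w)-\Ex h(w)\ge\gamma$, then
\[
(\Ex w^\alpha)^{\theta/\alpha}+(\Ex(1-w)^\alpha)^{\theta/\alpha}\le1,
\]
with equality when $w$ is uniform on $\{q,1-q\}$. Moreover,
\begin{equation}\label{eq:Ebounds}
\frac{\gamma\rho}{1+\rho}\le E_\gamma(\rho)\le\gamma\rho,
\end{equation}
and $E_\gamma(\rho)=(1+O(\gamma))\frac{\gamma\rho}{1+\rho}$ as $\gamma\to0$, uniformly in $\rho$.
\end{lem}

The proof is in appendix~\ref{app:key}. The lemma says that $\Phi^\theta$ never increases when it is divided between two children. This leads to the main theorem.

\begin{thm}\label{thm:main}
Under $(\gamma,\kappa)$-weak learning, the Tilted Recall Tree has at most $t$ splits, depth at most $C\ln t$, and lists of size at most $F$. Its recall error satisfies
\[
\rec\le 2^{\rho H_\alpha}\Big[(C/t)^{E_\gamma(\rho)}+(1-\kappa)^{(1+\rho)F}\Big].
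\]
\end{thm}

The proof is in appendix~\ref{app:main}. To compare with \eqref{eq:old}, write the first term as
\[
2^{\rho\,(H_\alpha-\gamma_\alpha\log(t/C))},\qquad \gamma_\alpha=E_\gamma(\rho)/\rho\in[\alpha\gamma,\gamma].
\]
As $\alpha\to1$, we have $H_\alpha\to H_1$ and $\gamma_\alpha\to\gamma$. An expression of the form \eqref{eq:old} now appears in the exponent, where it remains useful after it turns negative. The bound also benefits from skewed labels. If $\pi_i\propto i^{-z}$ with $z>1+\rho$, then $H_\alpha$ is bounded, and neither $t$ nor $F$ needs to grow with $K$.

\begin{cor}\label{cor:size}
Assume $(\gamma,\kappa)$-weak learning and let $\epsilon\in(0,1)$. Lists of size $F=\lceil\kappa^{-1}\ln(2K/\epsilon)\rceil$ and $\lceil C(2K^\rho/\epsilon)^{1/E_\gamma(\rho)}\rceil$ splits suffice for recall error $\epsilon$. For a suitable $\rho$, the number of splits is at most
\[
\Big\lceil C\,2^{(\sqrt{\log K}+\sqrt{\log(2/\epsilon)})^2/\gamma}\Big\rceil .
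\]
For fixed $\gamma,\kappa,a$ and $\epsilon=\Theta(K^{-a})$, it suffices to use $K^{\tau_\gamma(a)+o(1)}$ splits, with depth and list size $O(\log K)$.
\end{cor}

\begin{proof}
Since $H_\alpha\le\log K$, these choices make each term in Theorem~\ref{thm:main} at most $\epsilon/2$. For the second claim, use \eqref{eq:Ebounds} with $\rho=\sqrt{\log(2/\epsilon)/\log K}$. The third follows from the definition of $\tau_\gamma$.
\end{proof}

Because $\inf_\rho(\rho+a)(1+\rho)/\rho=(1+\sqrt a)^2$, Lemma~\ref{lem:key} also gives
\[
\tau_\gamma(0)=\frac1\gamma,\qquad
(1-O(\gamma))\frac{(1+\sqrt a)^2}{\gamma}\le\tau_\gamma(a)\le\frac{(1+\sqrt a)^2}{\gamma}.
\]

\subsection{From Recall to Multiclass Error}\label{sec:class}

Choosing among the candidates requires a learner that can separate two classes, so here we take $\kappa=1/2$. The choice then costs nothing in the exponent.

\begin{cor}\label{cor:class}
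Fix $\gamma$ and assume $(\gamma,1/2)$-weak learning.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For fixed $a\ge0$ and $\epsilon=\Theta(K^{-a})$, a tree with leaf predictors attains multiclass error $\epsilon$. It stores $K^{\tau_\gamma(a)+o(1)}$ weak classifiers in total and evaluates $O(\log^2K)$ of them per example.
\item For fixed $\epsilon>0$, an ordinary tree with one label per leaf attains multiclass error $\epsilon$ with $K^{1/\gamma+o(1)}$ splits and depth $O(\log K)$.
\end{enumerate}
\end{cor}

The proof is in appendix~\ref{app:class}.

\subsection{Optimality}\label{sec:lower}

Could another potential, or a better choice among the available routers, give a smaller exponent? The next theorem rules this out, even for a tree designed with full knowledge of the distribution.

\begin{thm}\label{thm:lower}
Fix $\gamma,\kappa\in(0,1)$ with $\gamma<\log\frac2{1+\kappa}$. For all large $K$ there are a distribution $D$, with uniform labels determined by $x$, and a class $\mathcal G$ of routers such that:
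\begin{enumerate}[label=(\roman*),noitemsep]
\item $(\gamma,\kappa)$-weak learning holds with routers from $\mathcal G$;
\item for each fixed $a\ge0$, trees over $\mathcal G$ with depth $K^{o(1)}$, list size $K^{o(1)}$ and recall error at most $K^{-a}/10$ have at least $K^{\tau_\gamma(a)-o(1)}$ splits.
\end{enumerate}
\end{thm}

The proof is in appendix~\ref{app:lower}. Every $\gamma<1$ is covered by a small enough $\kappa$, and the exponent in Corollary~\ref{cor:size} does not depend on $\kappa$. The choice $\kappa=1/2$ covers all $\gamma<\log(4/3)\approx0.415$. In that range, taking lists of size one shows that Corollary~\ref{cor:class}(ii) is also optimal for $\epsilon\le1/10$.

\section{Conclusion}

A weak learner with gain $\gamma$ is, for the purpose of growing a recall tree, as useful in the worst case as a binary symmetric channel of capacity $\gamma$. Tilting the class weights achieves the corresponding exponent, and no shallow tree with short lists improves on it. Like the theorem it strengthens, our analysis assumes exact node statistics. Carrying the exponent over to online training with estimated statistics remains open.

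\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Put $\beta=1-\alpha$ and $\sigma=\log(q^\alpha+(1-q)^\alpha)\in(0,\beta)$. By \eqref{eq:E},
\[
\alpha E=\beta-\sigma,\qquad s:=\theta/\alpha=1/(1-\sigma).
\]
Write $m=\Ex w$, $A=\Ex w^\alpha$ and $B=\Ex(1-w)^\alpha$. Since the gain is positive, $0<m<1$ and $A,B>0$. We must show $A^s+B^s\le1$. For $w$ uniform on $\{q,1-q\}$ we have $A=B=2^{\sigma-1}$, which gives equality.

We represent the gain as a measure on the real line, show that the symmetric channel concentrates this measure the most, and then integrate a suitable kernel against it.

\subsection{The gain as a measure}

Use the coordinate $z\in\R$ given by $u=(1+\tanh z)/2$, so that $du=2u(1-u)\,dz$. Define the nonnegative measure
\[
\nu(dz)=2\big(\Ex(w-u)_+-(m-u)_+\big)\,dz .
\]
Let $G$ be concave and continuous on $[0,1]$, with locally absolutely continuous derivative on $(0,1)$. Taylor's formula at $m$ and Tonelli's theorem give
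\begin{equation}\label{eq:gap}
G(m)-\Ex G(w)=\int -u(1-u)G''(u)\,\nu(dz).
\end{equation}
The identity extends to differences of such functions. Taking $G=h\ln2$ shows that $\nu(\R)$ is the gain in nats. Let $\nu_0$ be the measure obtained when $w$ is uniform on $\{q,1-q\}$. It is supported on $[-z_0,z_0]$, where $\tanh z_0=1-2q$, and
\begin{equation}\label{eq:mass}
\nu(\R)\ge\nu_0(\R)=\gamma\ln2 .
\end{equation}

\subsection{The symmetric channel is the most concentrated}

We claim that for every interval $J$ of length $2\ell>0$,
\begin{equation}\label{eq:conc}
\nu(\R\setminus J)\ge\nu_0(\R\setminus[-\ell,\ell]).
\end{equation}
This is trivial if $\ell\ge z_0$. Otherwise let $\lambda=\ell/z_0\in(0,1)$, $J=[z_1,z_2]=[c-\ell,c+\ell]$, and $L(z)=\ln\cosh z$. For $b\in J$ and $i=1,2$ define
\[
\xi_i=b+\frac{z_i-b}{\lambda},\qquad
\Psi_i(b,c)=\lambda L(\xi_i)+(1-\lambda)L(b)-L(z_i),\qquad
T_i=\tanh\xi_i-\tanh b .
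\]
For $b$ in the interior of $J$ we have $T_1<0<T_2$ and $\partial_b\Psi_i=-(1-\lambda)T_i$. Thus, as $b$ crosses $J$, $\Psi_1$ strictly increases from $0$ and $\Psi_2$ strictly decreases to $0$. They agree at a unique interior point $b=b(c)$, which is smooth in $c$ by the implicit function theorem. Call their common value $V(c)$. By symmetry, $V$ is even and $b(0)=0$.

\paragraph{Step 1: $\nu(J)-\lambda\nu(\R)\le V(c)$.}
Take $b=b(c)$. For $x=\tanh z$, let $\bar z$ be the point of $J$ nearest to $z$, and put
\[
P(x)=\big(\bar zx-L(\bar z)\big)-\lambda\big(zx-L(z)\big)-(1-\lambda)\big(bx-L(b)\big).
\]
This extends continuously to $[-1,1]$, and $P'(x)=\bar z-\lambda z-(1-\lambda)b$. Hence $P''(x)=(\mathbf 1_J(z)-\lambda)/(1-x^2)$ almost everywhere, and \eqref{eq:gap} gives
\[
\Ex P(2w-1)-P(2m-1)=\nu(J)-\lambda\nu(\R).
\]
The derivative $P'$ is positive for $z<\xi_1$, negative on $(\xi_1,b)$, positive on $(b,\xi_2)$, and negative for $z>\xi_2$. Substitution gives $P(\tanh b)=0$ and $P(\tanh\xi_i)=\Psi_i=V(c)$. So $P\le V(c)$ everywhere, and $P\ge0$ on $[\tanh\xi_1,\tanh\xi_2]$. This proves the step when $2m-1$ lies in that interval.

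If $2m-1>\tanh\xi_2$, consider the function equal to $V(c)$ to the left of $\tanh\xi_2$ and to $P$ to the right. It is a concave majorant of $P$ that agrees with $P$ at $2m-1$. Jensen's inequality gives $\Ex P(2w-1)-P(2m-1)\le0\le V(c)$. The remaining case is symmetric.

When $c=0$ we have $\xi_1=-z_0$ and $\xi_2=z_0$, so $\nu_0$ attains equality:
\begin{equation}\label{eq:V0}
\nu_0([-\ell,\ell])-\lambda\nu_0(\R)=V(0).
\end{equation}

\paragraph{Step 2: $V(c)\le V(0)$.}
Let $c>0$. The function $N(v)=L(c-v)-L(c+v)$ vanishes at $0$. It is convex for $v\ge0$, since $L''(z)=\cosh^{-2}z$ decreases in $|z|$. Therefore
\[
\Psi_1(c,c)-\Psi_2(c,c)=\lambda N(z_0)-N(\lambda z_0)\ge0,
\]
which implies $b(c)\le c$. At $b=b(c)$, the distances $d_i=|\xi_i-b|$ thus satisfy $d_2\ge d_1$.

Next, $\partial_c\Psi_i=\tanh\xi_i-\tanh z_i=r_iT_i$, where the subtraction formula for $\tanh$ gives
\[
r_i=\frac{\sinh((1-\lambda)d_i)}{\sinh d_i}\cdot\frac{\cosh b}{\cosh z_i}.
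\]
The first factor decreases in $d_i$, because $v\coth v$ increases for $v>0$. Also $|z_2|\ge|z_1|$. Hence $r_2\le r_1$. Differentiating $V(c)=\Psi_i(b(c),c)$ gives $V'/T_i=r_i-(1-\lambda)b'$ for both $i$, so
\[
V'(c)\Big(\frac1{T_2}-\frac1{T_1}\Big)=r_2-r_1\le0 .
\]
The factor in parentheses is positive. So $V'(c)\le0$ for $c>0$, and the step follows because $V$ is even.

Combining the two steps with \eqref{eq:mass} and \eqref{eq:V0} proves \eqref{eq:conc}:
\[
\nu(\R\setminus J)\ge(1-\lambda)\nu(\R)-V(c)\ge(1-\lambda)\nu_0(\R)-V(0)=\nu_0(\R\setminus[-\ell,\ell]).
\]

\subsection{Integrating a kernel}

For $\zeta\in\R$ define
\[
R_\zeta(z)=\frac{\cosh^\alpha\zeta\;\cosh((1+\beta)z-\beta\zeta)}{\cosh^\alpha z}.
\]
The function $R_0$ is even and strictly increases from $1$ to $\infty$ on $[0,\infty)$. We claim that
\begin{equation}\label{eq:two}
\max\{R_\zeta(c-\ell),R_\zeta(c+\ell)\}\ge R_0(\ell)\qquad\text{for all }c\in\R,\ \ell\ge0 .
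\end{equation}
By symmetry assume $\zeta\ge0$. Put $c'=(1+\beta)c-\beta\zeta$ and $\ell'=(1+\beta)\ell$. If $0\le c\le\zeta$, then
\[
R_\zeta(c-\ell)R_\zeta(c+\ell)
=\frac{\cosh^{2\alpha}\zeta\,(\cosh^2\ell'+\sinh^2c')}{(\cosh^2\ell+\sinh^2c)^\alpha}
\ge\frac{\cosh^{2\alpha}\zeta\,\cosh^2\ell'}{\cosh^{2\alpha}c\,\cosh^{2\alpha}\ell}\ge R_0(\ell)^2 .
\]
Otherwise $c'$ has the sign of $c$, and $|c'|\ge|c|$. At the endpoint farther from zero, $R_\zeta$ is then at least $\cosh(|c|+\ell')/\cosh^\alpha(|c|+\ell)$. This expression equals $R_0(\ell)$ at $|c|=0$, and its logarithmic derivative in $|c|$ is $\tanh(|c|+\ell')-\alpha\tanh(|c|+\ell)\ge0$. This proves \eqref{eq:two}.

It follows that $R_\zeta\ge1$ and that $\{R_\zeta<R_0(\ell)\}$ lies in an interval of length $2\ell$. By \eqref{eq:mass} and \eqref{eq:conc}, $\nu(R_\zeta\ge r)\ge\nu_0(R_0\ge r)$ for every $r>0$. Integrating over $r$ gives
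\begin{equation}\label{eq:rearr}
\int R_\zeta\,d\nu\ge\int R_0\,d\nu_0 .
\end{equation}

Now let $p=(1+\tanh\zeta)/2$ and $G_p(u)=p^\beta u^\alpha+(1-p)^\beta(1-u)^\alpha$. H\"older's inequality gives $G_p\le1$, and differentiation gives
\[
-u(1-u)G_p''(u)=\alpha\beta\Big[(1-u)\Big(\frac pu\Big)^\beta+u\Big(\frac{1-p}{1-u}\Big)^\beta\Big]=\frac{\alpha\beta\,R_\zeta(z)}{\cosh\zeta}.
\]
Applying \eqref{eq:gap} to $G_{1/2}$ and $\nu_0$ yields
\begin{equation}\label{eq:bsc}
\alpha\beta\int R_0\,d\nu_0=1-2^{\sigma-\beta}=1-2^{-\alpha E}.
\end{equation}
Applying it to $G_p$ and $\nu$, and using \eqref{eq:rearr}, yields for every $p\in(0,1)$
\begin{equation}\label{eq:linear}
p^\beta A+(1-p)^\beta B\le1-\frac{1-2^{\sigma-\beta}}{\cosh\zeta}.
\end{equation}

\subsection{Completing the proof}

Let $n=\beta/\sigma>1$. We need the elementary inequality
\begin{equation}\label{eq:elem}
2\cosh\zeta-2+2^{1/n}\le(2\cosh n\zeta)^{1/n}.
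\end{equation}
Both sides are even and agree at $0$. For $\zeta>0$ put $v=e^{-2\zeta}$. The derivatives of the two sides are $e^\zeta(1-v)$ and $e^\zeta(1-v^n)(1+v^n)^{1/n-1}$. The second is at least the first because
\[
\frac{1-v^n}{1-v}=1+v^n\,\frac{v^{1-n}-1}{1-v}\ge1+(n-1)v^n\ge(1+v^n)^{1-1/n}.
\]
Here we used $v^{1-n}-1\ge(n-1)\ln(1/v)\ge(n-1)(1-v)$, followed by Bernoulli's inequality. This proves \eqref{eq:elem}.

The right side of \eqref{eq:linear} is a convex combination of $1^\beta$ and $(2^{1/n-1})^\beta$, with weight $1/\cosh\zeta$ on the latter. By concavity of $x^\beta$ and \eqref{eq:elem}, it is at most
\[
\Big(\frac{2\cosh\zeta-2+2^{1/n}}{2\cosh\zeta}\Big)^\beta\le\big(p^n+(1-p)^n\big)^{\sigma}.
\]
Set $r=p^n/(p^n+(1-p)^n)$, which ranges over $(0,1)$. Since $p^\beta=(p^n)^\sigma$, we have shown that $r^\sigma A+(1-r)^\sigma B\le1$ for all such $r$. Choosing $r=A^s/(A^s+B^s)$ and using $s\sigma+1=s$ gives $(A^s+B^s)^{1-\sigma}\le1$, as required.

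It remains to bound $E$. By \eqref{eq:bsc} and $R_0\ge1$,
\[
\alpha E\ln2\ge1-2^{-\alpha E}\ge\alpha\beta\gamma\ln2,
\]
so $E\ge\beta\gamma=\gamma\rho/(1+\rho)$. Next, $E=\rho(1-\sigma/\beta)$, and $\sigma/\beta$ is the R\'enyi entropy of order $\alpha<1$ of $(q,1-q)$. This is at least $h(q)$, so $E\le\gamma\rho$. Finally, $z_0^2=O(\gamma)$ as $\gamma\to0$, so $R_0\le\cosh 2z_0=1+O(\gamma)$ on the support of $\nu_0$. Then \eqref{eq:bsc} gives $E=(1+O(\gamma))\beta\gamma$, uniformly in $\rho$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Call $v_n=(\Phi_n/\Phi_0)^\theta$ the \emph{weight} of node $n$, and put $\delta=C/t$. Every distribution passed to the weak learner meets the condition of Definition~\ref{def:wl}. By \eqref{eq:children} and Lemma~\ref{lem:key}, the weights of two new children sum to at most the weight of their parent. Adding a candidate only lowers a weight. So the leaf weights always sum to at most $1$.

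\paragraph{Depth.} Consider a split, and let $m=\Ex w$. Since $\gamma\le h(m)\le2\sqrt{m(1-m)}$, both $m$ and $1-m$ are at least $\gamma^2/4$. Using $q^\alpha+(1-q)^\alpha\ge2(q(1-q))^{\alpha/2}$ in \eqref{eq:E} gives $1/\theta=1+E\le\frac12\log\frac1{q(1-q)}$. By Jensen's and Bernoulli's inequalities,
\[
(\Ex w^\alpha)^{\theta/\alpha}\le m^\theta\le1-\theta(1-m)\le1-1/C,
\]
and likewise for the other child. A node at depth $d$ therefore has weight at most $e^{-d/C}$, and it can be split only if $d<C\ln(t/C)$. As $C\ln C\ge1$, the depth is at most $C\ln t$. In particular, the algorithm halts.

\paragraph{Size.} We claim that a node split at weight $v>\delta$ has at most $1+C(v/\delta-1)$ splits in its subtree, including its own. We argue by induction from the bottom. If neither child is split, the claim is clear. If exactly one is split, the count is at most
\[
2+C\big((1-1/C)v/\delta-1\big)\le1+C(v/\delta-1).
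\]
If both are split, the count is at most $3+C(v/\delta-2)$, which suffices since $C\ge2$. The whole tree thus has at most $C/\delta=t$ splits.

\paragraph{Error.} Since $\alpha<1$, the missed mass $\sum_i\mu_n(i)$ at a leaf is at most $\Phi_n$. Each final leaf has $v_n\le\delta$ or $|S_n|=F$. Leaves of the first kind have total potential
\[
\Phi_0\sum v_n^{1+E}\le\Phi_0\,\delta^E.
\]
For the second kind, consider the sum over all leaves of $\Phi_n(1-\kappa)^{-|S_n|/\alpha}$. A split does not increase it, by Lemma~\ref{lem:key} and $\theta\le1$. Adding a candidate $i$ multiplies $\Phi_n$ by $(1-Q_n(i))^{1/\alpha}\le(1-\kappa)^{1/\alpha}$, so this does not increase it either. Leaves with full lists therefore have total potential at most $\Phi_0(1-\kappa)^{F/\alpha}$. Adding the two bounds proves the theorem. \qed

\section{Proof of Corollary~\ref{cor:class}}\label{app:class}

\paragraph{Comparing two candidates.} We use confidence-rated boosting~\cite{SS}, in the form known as InfoBoost~\cite{Aslam}. Discard candidates that have zero mass at their leaf. Fix a leaf and two of its candidates $i,j$. Start with score zero and with the measure $M$ obtained by restricting $D$ to this leaf and these two labels.

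In each round, rescale the two classes of $M$ to probability $1/2$ each and call the weak learner. Let $M_{ib}$ be the $M$-mass of class $i$ on branch $b$ of the returned router. On that branch, add $\omega_b=\frac12\ln(M_{ib}/M_{jb})$ to the score, multiply class $i$ by $e^{-\omega_b}$, and multiply class $j$ by $e^{\omega_b}$. If one class has zero mass on a branch, decide the remaining examples on that branch for the other class and drop them; this causes no error. Stop early if no mass remains.

Let $M_i,M_j$ be the class totals before the round. Under the rescaled distribution, let $f_b$ be the probability of branch $b$ and $p_b$ the conditional probability of class $i$ there. The new total mass is
\[
2\sum_b\sqrt{M_{ib}M_{jb}}=2\sqrt{M_iM_j}\,\sum_bf_b\,2\sqrt{p_b(1-p_b)}\le(M_i+M_j)\sqrt{1-\gamma}.
\]
The inequality uses Jensen's inequality, $4p(1-p)\le h(p)$, and $\sum_bf_bh(p_b)\le1-\gamma$. After $T$ rounds, predict by the sign of the score. A misclassified example has had its weight multiplied by at least $1$. So the errors have at most $(1-\gamma)^{T/2}$ times the initial mass.

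\paragraph{Part (i).} Build the tree of Corollary~\ref{cor:size} with recall error $\epsilon/3$. Train a comparison for every pair at every leaf, with $T=\lceil2\gamma^{-1}\ln(3F/\epsilon)\rceil$. Predict by a knockout tournament on the list. A listed true label wins unless one of its comparisons errs, and the total probability of this is at most $F(1-\gamma)^{T/2}\le\epsilon/3$. Each leaf stores at most $F^2T$ weak classifiers and evaluates at most $FT$. Both $F$ and $T$ are $O(\log K)$.

\paragraph{Part (ii).} Start with the same tree, which now has $K^{1/\gamma+o(1)}$ splits. At each leaf, apply Corollary~\ref{cor:size} again, with target $\epsilon/3$, to $D$ conditioned on reaching that leaf with a listed label. This problem has $O(\log K)$ classes and inherits weak learning. The new subtrees have size $(\log K)^{O(1)}$, and their depth and list size are $O(\log\log K)$. A tournament on one of the new lists evaluates $O(\log\log K\cdot\log\log\log K)$ routers. It can therefore be unfolded into a tree of that depth and of size $K^{o(1)}$. Each of the three stages contributes error at most $\epsilon/3$. \qed

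\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Construction.} Let $k=\log K$, $q_1=q-1/k$ and $q_2=q-2/k$. For large $K$ there is a binary $K\times K$ matrix $(c_{ij})$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Distinct rows $i,i'$ satisfy $\frac1K\sum_j(-1)^{c_{ij}+c_{i'j}}\le K^{-1/3}$.
\item Take any $d\le k^2$ distinct columns, any pattern in $\{0,1\}^d$, and any $r$ with $N_{d,r}:=K\binom dr2^{-d}\ge k^4$. Then at least $N_{d,r}/2$ rows are at Hamming distance exactly $r$ from the pattern on these columns.
\end{enumerate}
Indeed, a uniformly random matrix violates (a) with probability at most $K^2e^{-K^{1/3}/2}$, by Hoeffding's inequality. Property (b) consists of $e^{O(k^3)}$ conditions, and each fails with probability at most $e^{-k^4/8}$ by the Chernoff bound.

An instance is a pair $x=(y,e)$, where $e\in\{0,1\}^K$ has at most $q_1K$ ones. Its label is $y$. Let $D'$ draw $y$ uniformly and the bits of $e$ independently with mean $q_2$. Let $D$ be $D'$ conditioned on the constraint on $e$. By Hoeffding's inequality, their total variation distance is at most $e^{-2K/k^2}$.

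The \emph{plain routers} are $g_j(x)=c_{yj}\oplus e_j$. The class $\mathcal G$ consists of all routers obtained from a plain router by overriding its output on at most $k^2$ labels, with a constant for each such label.

\paragraph{Weak learning.} Let $Q$ be a reweighting with all class probabilities at most $\kappa$, and put $\gamma^*=\log\frac2{1+\kappa}>\gamma$. Call a label \emph{heavy} if its probability exceeds $k^{-2}$, and \emph{light} otherwise. There are fewer than $k^2$ heavy labels. Let $u$ be their total mass.

First we choose a column. If $u\ge\gamma/\gamma^*$, any column will do. Otherwise, let $Q'$ be $Q$ conditioned on a light label, so that its class probabilities are $O(k^{-2})$. Put $b_j=\Ex_{Q'}(-1)^{c_{yj}}$ and $n_j=Q'(e_j=1)$. By (a), the average of $b_j^2$ over $j$ is at most $\sum_iQ'(i)^2+K^{-1/3}=O(k^{-2})$. The average of $n_j$ is at most $q_1$. By data processing and Fano's inequality,
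\[
I_{Q'}(g_j;y)\ge I_{Q'}(g_j;c_{yj})\ge h\big(\tfrac{1+b_j}2\big)-h(n_j)\ge1-b_j^2-h(n_j).
\]
By concavity of $h$, the right side has average at least $1-h(q_1)-O(k^{-2})=\gamma+\Omega(1/k)$. For large $K$ we can therefore choose $j$ with $I_{Q'}(g_j;y)\ge\gamma$.

Route the light labels by $g_j$. Then assign the heavy labels one at a time to the side that currently has less mass. If $i$ is the last heavy label assigned to a side, that side ends with mass at most $(1-Q(i))/2+Q(i)\le(1+\kappa)/2$.

The gain of the resulting router is $\sum_iQ(i)\KL(w_i\|m)$. Here $w_i$ and $m$ are its conditional and overall probabilities of output $1$, and $\KL$ is the binary divergence in bits. Each heavy label has divergence at least $\gamma^*$, so the heavy labels contribute at least $u\gamma^*$. This suffices if $u\ge\gamma/\gamma^*$. Otherwise the light labels contribute at least $(1-u)I_{Q'}(g_j;y)\ge(1-u)\gamma$, because an average divergence to a common distribution is minimized at the mean. The total is again at least $\gamma$, which proves (i).

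\paragraph{Counting missed labels.} Fix $0<\tau<\tau_\gamma(a)$ with $\tau\ne1/\gamma$. Consider a tree with at most $K^\tau$ splits and with depth and list size $K^{o(1)}$. It suffices to show that its recall error exceeds $K^{-a}/10$ for large $K$.

Replace each router by its plain version, and add to each leaf's list all labels overridden on the path to that leaf. An example reaching a leaf of the new tree either has one of the added labels or reached the same leaf in the old tree. So the recall error does not increase, and the lists have size at most some $F'=K^{o(1)}$.

Remove repeated tests of a column along any path. Let $d=\lceil\tau k\rceil+1$, which is at most $k^2$ for large $K$. Extend each leaf of depth less than $d$ to depth $d$ by testing unused columns, keeping its list. Of the $2^d$ nodes at depth $d$, at most $K^\tau\le2^{d-1}$ are internal. Hence at least $2^{d-1}$ are leaves.

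Call $r$ \emph{good} if $N_{d,r}\ge\max\{k^4,4F'\}$. Each leaf at depth $d$ specifies a pattern on $d$ distinct columns. By (b), for good $r$ at least $N_{d,r}/4$ labels at distance $r$ from this pattern are missing from the list. Under $D'$, each of them occurs and reaches the leaf with probability $K^{-1}q_2^r(1-q_2)^{d-r}$. Summing over leaves and passing to $D$ gives
\begin{equation}\label{eq:sp}
\rec\ge\frac18\sum_{r\text{ good}}\binom dr q_2^r(1-q_2)^{d-r}-e^{-2K/k^2}.
\end{equation}

\paragraph{Evaluating the exponent.} Uniformly in $r$, we have $N_{d,r}=K^{1-\tau(1-h(r/d))+o(1)}$.

If $\tau<1/\gamma$, all $r$ with $r/d$ in a small fixed neighborhood of $q$ are good. By the law of large numbers, \eqref{eq:sp} is at least $1/8-o(1)>1/10$.

If $\tau>1/\gamma$, define $v\in(q,1/2)$ by $\tau(1-h(v))=1$. There is an $\alpha=1/(1+\rho)\in(0,1)$ with $v=q^\alpha/(q^\alpha+(1-q)^\alpha)$. For this value,
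\[
h(v)=\alpha\big(\KL(v\|q)+h(v)\big)+\log\big(q^\alpha+(1-q)^\alpha\big),
\]
which rearranges to $E_\gamma(\rho)=\KL(v\|q)+\rho(1-h(v))$. Since $\tau<\tau_\gamma(a)\le(\rho+a)/E_\gamma(\rho)$, we get
\[
\tau\,\KL(v\|q)=\tau E_\gamma(\rho)-\rho<a .
\]
Choose $v'\in(v,1/2)$ close enough to $v$ that $\tau\,\KL(v'\|q)<a$. Then $r=\lfloor v'd\rfloor$ has $N_{d,r}=K^{\Omega(1)}$ and is good. Its term in \eqref{eq:sp} is $K^{-\tau\KL(v'\|q)-o(1)}$, so the recall error exceeds $K^{-a}$ for large $K$. This proves (ii). \qed

\end{document}
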